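# A Short Proof of the Multi-Step Convergence Rate for Greedy Kaczmarz Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy Kaczmarz method solves a linear system by repeatedly projecting onto the equation with the largest residual. Nutini et al. [arXiv:1612.07838, 2016] showed that its convergence rate over many iterations is controlled by the star subgraphs of the orthogonality graph. Their argument rests on a combinatorial theorem whose proof is deferred to a separate thesis. In this paper we prove the bound directly in a few lines, by showing that the squared error contracts at the star rate on *every* iteration once it is multiplied by an explicit weight for each violated equation. Further, the argument makes the leading constant explicit, proves the combinatorial theorem with its best possible additive constant, and applies to approximate greedy rules and to linear inequalities.

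## 1 Kaczmarz Method

The method of Kaczmarz (1937) solves a consistent system $Ax=b$ by enforcing one equation at a time, and its speed depends on how these equations are selected. Strohmer and Vershynin (2009) proved a linear rate for random selection. Nutini et al. (2016) gave rates for two *greedy* alternatives, the maximum residual and maximum distance rules.

The single-step rates in that work have short proofs. Its deepest result, and the subject of this paper, is the *multi-step* bound for the maximum residual rule (their Section 9.1). An equation that has just been enforced stays satisfied until a non-orthogonal row is used, so the method cannot keep selecting its slowest row. Nutini et al. quantify this through a problem about maximum weight sequences of nodes in a graph. The problem was posed by Nutini et al. (2015) for coordinate descent, and solved there for chains. The solution for general graphs is due to Sepehry (2016, Theorem 2.1). Nutini et al. (2016, Appendix K) quote it and describe its proof as "highly non-trivial". We know of no later proof. We rely on their account of Sepehry's proof, whose text we have not examined, and we do not use his theorem.

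Here we avoid reasoning about sequences, and instead give a potential function that can be checked one step at a time. This general strategy is standard in amortized analysis (Tarjan, 1985). It also appears in the study of constrained switching systems, where Philippe et al. (2016) attach a different norm to each state of an automaton. Our state is the set of violated equations, a version of the "selectable set" that Nutini et al. (2016) and Yaniv et al. (2021) use for randomized rules. Our contribution is a closed-form potential that attains the star rate.

In the next section we define the algorithm and the orthogonality graph, and in Section 3 we rederive the single-step rates. Section 4 states and proves the multi-step bound. Section 5 examines the leading constant on an example, and Section 6 treats approximate rules and inequalities.

## 2 Kaczmarz Algorithm and the Orthogonality Graph

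Let $Ax=b$ be consistent, where $A$ has non-zero rows $a_1^T,\dots,a_m^T$. Writing $r^k=Ax^k-b$, the Kaczmarz iteration is

$$
x^{k+1}=x^k-\frac{r^k_{i_k}}{\|a_{i_k}\|^2}\,a_{i_k}. \tag{1}
$$

The *maximum residual* (MR) rule takes any $i_k$ maximizing $|r_i^k|$, while the *maximum distance* (MD) rule maximizes $|r_i^k|/\|a_i\|$.

Let $x^*$ be the solution nearest to $x^0$, and let $R$ be the row space of $A$. Then $x^0-x^*\in R$, and by (1) we have $x^k-x^*\in R$ for all $k$. Since $A$ is injective on $R$, we have $r^k=0$ only if $x^k=x^*$, in which case the iterates stay at $x^*$.

The *orthogonality graph* $G$ has nodes $1,\dots,m$, with distinct nodes $i$ and $j$ adjacent when $a_i^Ta_j\neq0$. We write $N(i)$ for the set of neighbours of $i$, and

$$
U_k=\{j: r_j^k\neq0\}
$$

for the set of equations violated by $x^k$. By (1), a step on row $i$ changes residual $j$ by $-r_i^k\,a_j^Ta_i/\|a_i\|^2$. It therefore sets residual $i$ to zero and changes no other residual outside $N(i)$. So whenever $x^k\ne x^*$, both greedy rules satisfy

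$$
i_k\in U_k\qquad\text{and}\qquad U_{k+1}\subseteq\big(U_k\setminus\{i_k\}\big)\cup N(i_k). \tag{2}
$$

## 3 Analyzing a Single Step

The rates in this section, and their derivation, are those of Nutini et al. (2016, Section 4). Define

$$
\sigma(A,\infty)=\min\{\|Az\|_\infty : z\in R,\ \|z\|=1\},
$$

which is positive because $A$ is injective on $R$. Expanding (1) and using $a_i^T(x^k-x^*)=r_i^k$ gives

$$
\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-\frac{(r^k_{i_k})^2}{\|a_{i_k}\|^2}.
$$

Under the MR rule, $|r^k_{i_k}|=\|A(x^k-x^*)\|_\infty\ge\sigma(A,\infty)\|x^k-x^*\|$. Hence

$$
\|x^{k+1}-x^*\|^2\le q_{i_k}\|x^k-x^*\|^2,\qquad\text{where}\quad q_j=\max\left\{0,\ 1-\frac{\sigma(A,\infty)^2}{\|a_j\|^2}\right\}. \tag{3}
$$

We truncate at zero so that geometric means of the $q_j$ are always defined. The MD rule is the MR rule applied to the row-normalized matrix $\bar A$, so (3) also gives its rate of $1-\sigma(\bar A,\infty)^2$.

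## 4 Multi-Step Analysis

Iterating (3) gives the rate $\max_j q_j$. In this section we use (2) to replace this maximum by a local average.

### 4.1 Multi-Step Maximum Residual Bound

A *star* is a set of nodes $S=\{i\}\cup L$ with $\emptyset\ne L\subseteq N(i)$. Define

$$
\rho=\max_{\text{stars }S}\Big(\prod_{j\in S}q_j\Big)^{1/|S|},
$$

with $\rho=0$ if $G$ has no edges. The following is the multi-step bound of Nutini et al. (2016), with their $O(1)$ factor made explicit.

**Theorem 1.** *If $\rho>0$, then for every $k\ge0$ the MR rule satisfies*

$$
\|x^k-x^*\|^2\le C\rho^k\,\|x^0-x^*\|^2,\qquad\text{where}\quad C=\prod_{j=1}^m\max\{1,\ q_j/\rho\}.
$$

*Proof.* Give row $j$ the weight $w_j=\max\{1,q_j/\rho\}$. We claim that every row $i$ satisfies

$$
q_i\prod_{j\in N(i)}w_j\le\rho\,w_i. \tag{4}
$$

Let $L=\{j\in N(i):q_j>\rho\}$, so that the left side equals $\rho^{-|L|}\prod_{j\in\{i\}\cup L}q_j$. If $L$ is empty, this is $q_i\le\rho w_i$. Otherwise $\{i\}\cup L$ is a star, so it is at most $\rho^{-|L|}\rho^{|L|+1}=\rho\le\rho w_i$.

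Now let $W_k=\prod_{j\in U_k}w_j$. All weights are at least $1$, so if $x^k\neq x^*$ then (2) and (4) give

$$
q_{i_k}W_{k+1}\ \le\ q_{i_k}\,\frac{W_k}{w_{i_k}}\prod_{j\in N(i_k)}w_j\ \le\ \rho\,W_k. \tag{5}
$$

Combining this with (3), we obtain

$$
W_{k+1}\|x^{k+1}-x^*\|^2\le\rho\,W_k\|x^k-x^*\|^2,
$$

which also holds trivially if $x^k=x^*$. The theorem follows by iterating, since $W_k\ge1$ and $W_0\le C$. ∎

The weights can be read as prepayments. A slow row, one with $q_j>\rho$, is charged its excess $q_j/\rho$ when it becomes violated, so selecting it later costs only $\rho$. A step that violates slow rows must then pay for its own row and for some of its neighbours, and these rows form a star.

In the remaining case $\rho=0$, the method reaches $x^*$ within $m$ iterations. We show this in Appendix A, where we also check that our conventions on truncation and on stars lose nothing relative to the original statement.

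### 4.2 Maximum Weight Sequences

Although we no longer need the combinatorial theorem behind the original proof, it follows from the same inequality. Consider any finite simple graph with at least one edge and with real node weights $M_j$. Call a sequence of nodes *admissible* if a neighbour of $j$ appears between any two occurrences of $j$, for every node $j$. Let $\mathrm{OPT}_k$ be the largest total weight of an admissible sequence of length $k$, and let $\mu$ be the largest average weight of a star.

Sepehry's result is that cycling through a star of average weight $\mu$ is asymptotically optimal. In Appendix B, we use (5) to obtain this in the sharp form

$$
k\mu\ \le\ \mathrm{OPT}_k\ \le\ k\mu+\sum_j\max\{0,\ M_j-\mu\}. \tag{6}
$$

Cycling through the best star gives the lower bound. For every graph and every choice of weights, the upper bound is an equality for infinitely many $k$.

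## 5 Example: Nearly Diagonal $A$

The constant $C$ can be exponential in the number of rows, and a simple example shows that this cannot be avoided. In $\mathbb{R}^{d+1}$, take $b=0$ and the $d+2$ rows

$$
\sqrt d\,e_1,\ \dots,\ \sqrt d\,e_d,\ e_{d+1},\ e_{d+1}.
$$

The largest value of $\|z\|^2$ subject to $\|Az\|_\infty\le1$ is $2$, so $\sigma(A,\infty)^2=1/2$. The first $d$ rows have $q_j=1-1/(2d)$. The last two have $q_j=1/2$ and form the only star. Thus $\rho=1/2$ and $C=(2-1/d)^d<2^d$.

At $x^0=(1,\dots,1,\sqrt d)$ all residuals are equal. Breaking ties by smallest index, the MR rule selects rows $1,\dots,d$ in turn, and these $d$ steps reduce the squared error only from $2d$ to $d$. Any valid constant in front of $\rho^k$ is therefore at least $2^{d-1}$, so here $C$ is within a factor of two of optimal.

## 6 Approximate Greedy Rules and Linear Inequalities

The proof of Theorem 1 uses the algorithm only through (2) and (3), so it covers other settings where these hold.

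Suppose first that the MR rule is computed with a multiplicative error, meaning $|r^k_{i_k}|\ge(1-\epsilon)\|r^k\|_\infty$ for a fixed $\epsilon\in[0,1)$. The selected equation is still violated whenever $x^k\ne x^*$, so (2) holds. The derivation of (3) goes through with $(1-\epsilon)\sigma(A,\infty)$ in place of $\sigma(A,\infty)$. Theorem 1 thus holds with this change to the $q_j$.

For consistent systems of equalities and inequalities, we verify the two properties in Appendix C. In that setting Theorem 1 bounds the squared distance to the feasible set.

## 7 Discussion

We have shown that the multi-step rate of the MR rule is a single-step rate for a reweighted error, and that all the combinatorics it requires is inequality (4). Since (6) holds for arbitrary weights, it can also replace Sepehry's theorem in the application to Gauss-Southwell coordinate descent noted by Nutini et al. (2016). The sharpness of (6) concerns admissible sequences: on a particular linear system, the MR rule may converge faster than $\rho^k$.

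## Appendix

### A Multi-Step Maximum Residual Bound

**The case $\rho=0$.** Suppose that $x^m\ne x^*$. Then no earlier iterate equals $x^*$, and (3) gives $q_{i_k}>0$ for all $k<m$. Every edge is a star and $\rho=0$, so no two of $i_0,\dots,i_{m-1}$ are adjacent. By (2), each of these equations stays satisfied from the time it is enforced through $x^m$, and is not selected again in that period. The $m$ selected rows are therefore distinct, and $x^m$ satisfies all of them. Hence $x^m=x^*$, a contradiction.

**Truncation.** Nutini et al. (2016) use the factors $1-\sigma(A,\infty)^2/\|a_j\|^2$ without truncation. If none is negative, their rate is exactly $\rho$. In general, a positive $\rho$ is attained on a star whose factors are all positive, so it is one of the terms in their maximum.

**The meaning of "star".** Enlarging the family of stars, for example to all connected subgraphs of diameter one or two, can only increase the rate, so Theorem 1 implies the resulting bound. If we instead define $\rho$ using only *induced* stars, the proof is unchanged. Indeed, every edge is an induced star, so two nodes with $q_j>\rho$ are never adjacent. The star $\{i\}\cup L$ used for (4) is therefore induced.

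### B Maximum Weight Sequences

**Upper bound.** Set $q_j=e^{M_j}$, so that $\rho=e^\mu$. Given an admissible sequence $i_0,\dots,i_{k-1}$, let $U_0$ contain all nodes and let $U_{t+1}=(U_t\setminus\{i_t\})\cup N(i_t)$. Admissibility says that $i_t\in U_t$, so (2) holds. The derivations of (4) and (5) did not use $q_j\le1$, so they apply here. Multiplying (5) over all steps gives

$$
\prod_{t=0}^{k-1}q_{i_t}\le\rho^k\,\frac{W_0}{W_k}\le C\rho^k.
$$

Taking logarithms yields the upper bound in (6).

**Lower bound.** Let $S$ be a star of average weight $\mu$. Cycling through $S$ in any fixed order is admissible, since each node of $S$ has a neighbour in $S$ and all other nodes of $S$ appear between its consecutive occurrences. If we order $S$ by decreasing weight, then every prefix of the sequence has average weight at least $\mu$. Hence $\mathrm{OPT}_k\ge k\mu$.

**Sharpness.** Let $H=\{j:M_j>\mu\}$. No two nodes of $H$ are adjacent, because every edge is a star. List each node of $H$ once, and then make $p$ passes through $S$ in a fixed order that puts $S\setminus H$ first. Each node of $S\cap H$ has a neighbour in $S\setminus H$, which appears before its second occurrence. All other repetitions are admissible as above. The sequence has length $k=|H|+p|S|$ and weight $k\mu+\sum_{j\in H}(M_j-\mu)$, which is the upper bound in (6).

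### C Systems of Linear Inequalities

Let $F\neq\emptyset$ be the feasible set, and let $d(x,F)$ be the Euclidean distance from $x$ to $F$. Set $v_j(x)=a_j^Tx-b_j$ for an equality constraint, and $v_j(x)=\max\{0,a_j^Tx-b_j\}$ for a constraint $a_j^Tx\le b_j$. The iteration (1), the MR rule and the sets $U_k$ are now defined using $r^k=v(x^k)$.

A step on a violated row $i$ satisfies constraint $i$, and leaves $a_j^Tx$ unchanged for every other $j\notin N(i)$. So (2) holds whenever $x^k\notin F$.

For (3) we follow Leventhal and Lewis (2010) and Nutini et al. (2016). The theorem of Hoffman (1952) provides a $\sigma>0$ such that $\sigma\,d(x,F)\le\|v(x)\|_\infty$ for all $x$. Let $z$ be the point of $F$ nearest to $x^k$, and write $i=i_k$. Feasibility of $z$ gives $r_i^k\,a_i^T(x^k-z)\ge(r_i^k)^2$, so expanding (1) yields

$$
d(x^{k+1},F)^2\le\|x^{k+1}-z\|^2\le d(x^k,F)^2-\frac{(r_i^k)^2}{\|a_i\|^2}\le\left(1-\frac{\sigma^2}{\|a_i\|^2}\right)d(x^k,F)^2.
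$$

This is (3) with $\sigma$ in place of $\sigma(A,\infty)$ and $d(x^k,F)$ in place of $\|x^k-x^*\|$. The proof of Theorem 1 applies with the same substitutions.
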